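\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=90pt]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pb}{\mathbb{P}_b}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{{\bar\lambda}}

\title{Lower bounds on the frequency cut-off in the pseudo-spectra based computation of the robust strong H-infinity norm of time-delay systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
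The robust strong H-infinity norm of an uncertain time-delay system either equals its asymptotic value, or is larger and is attained at a finite peak frequency. The algorithm of Appeltans and Michiels separates these cases by searching a pseudo-spectrum up to a cut-off frequency. We study how often each case occurs and how large the cut-off must be. We consider non-degenerate systems: the worst-case phases form one conjugate pair of quadratic maxima, the first-order high-frequency term of the gain is non-zero there, and the delay-free system is stable with norm below the asymptotic value. For every such system, the set of delays at which the norm equals its asymptotic value is empty for one delay, one-dimensional for two, a null set of full Hausdorff dimension for three, and nowhere dense of positive measure for four or more. For three small random delays of order $b$, the cut-off needed for an exact result is typically exponential in $1/b$. If the worst-case phases are not all rational multiples of $\pi$, its logarithm has an exponential limit law with an explicit rate. The error caused by a cut-off $\lb$ is $O(1/\lb)$, and for such random delays its mean is at least a multiple of $\lb^{-1-Cb}$.
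\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the uncertain system with discrete delays
\begin{equation}
\label{eq:sys}
\left\{\begin{aligned}
\dot x(t)&=\textstyle\sum_{k=0}^K \tilde A_k(\delta)\,x(t-\tau_k)+\sum_{k=0}^K \tilde B_k(\delta)\,w(t-\tau_k),\\
z(t)&=\textstyle\sum_{k=0}^K \tilde C_k(\delta)\,x(t-\tau_k)+\sum_{k=0}^K \tilde D_k(\delta)\,w(t-\tau_k),
\end{aligned}\right.
\end{equation}
where $\tau_0=0$ and $\tau=(\tau_1,\dots,\tau_K)\in(0,\infty)^K$. The matrices are real and depend continuously on $\delta$, which ranges over a compact set $\hat\delta$. This covers the structured uncertainties of Appeltans and Michiels \cite{AM}. Let $\T$ be the open set of delays for which \eqref{eq:sys} is internally exponentially stable for all $\delta\in\hat\delta$. We write $T(s;\delta,\tau)$ for the transfer function and
\[
G(\omega;\tau)=\max_{\delta\in\hat\delta}\sigma_1\big(T(\jmath\omega;\delta,\tau)\big)
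\]
for the worst-case gain, with $\sigma_1$ the largest singular value.

At high frequencies it is useful to separate $\omega$ from the phases $\omega\tau_k$. For $\theta\in\R^K$ put $\hat A(\theta,\delta)=\tilde A_0(\delta)+\sum_{k=1}^K\tilde A_k(\delta)e^{-\jmath\theta_k}$, define $\hat B$, $\hat C$ and $\hat D$ likewise, and let
\[
F(\nu,\theta,\delta)=\hat D+\nu\,\hat C(\jmath I-\nu\hat A)^{-1}\hat B,\qquad
g(\nu,\theta)=\max_{\delta\in\hat\delta}\sigma_1(F),\qquad h(\theta)=g(0,\theta).
\]
For some $\nu_0>0$, the function $F$ and its first two derivatives in $(\nu,\theta)$ are uniformly bounded on $|\nu|\le\nu_0$. Hence there is a constant $M$, independent of the delays, such that
\begin{equation}
\label{eq:hf}
G(\omega;\tau)=g(1/\omega,\omega\tau)\le h(\omega\tau)+M/\omega\qquad(\omega\ge1/\nu_0).
\end{equation}

\begin{property}[{\cite[Section 1 and Lemma 7]{AM}}]
For $\tau\in\T$ the robust strong $\mathcal H_\infty$-norm is
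\[
\gamma(\tau)=\max\Big\{\sup_{\omega\ge0}G(\omega;\tau),\ \gamma_a\Big\},\qquad \gamma_a=\max_\theta h(\theta).
\]
The associated singular delay eigenvalue problem has a finite distance to finite root crossing if and only if $\gamma(\tau)>\gamma_a$.
\end{property}

The two cases are thus separated by the set
\[
\T_a=\{\tau\in\T:\gamma(\tau)=\gamma_a\}.
\]
On $\T_a$ the eigenvalue problem first loses strong stability through a root chain or a loss of well-posedness. Outside $\T_a$ a finite root crosses first, and $G(\cdot;\tau)$ has a smallest maximiser $\omega_p(\tau)\ge0$, the \emph{peak frequency}. We put $\omega_p=\infty$ on $\T_a$.

The algorithm in \cite[Appendix A.2]{AM} only considers roots whose imaginary part lies in $[-\lb,\lb]$, and it is observed there that a sufficiently large cut-off $\lb$ leaves the result unchanged. Outside $\T_a$ this means $\lb\ge\omega_p$ (Lemma~\ref{lem:exact}). One might hope to complete the algorithm with a moderate a priori value of $\lb$. The next example shows that there is none.

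\begin{example}
\label{ex:main}
Let $\mathsf J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, $|\delta|\le1$ and
\begin{equation}
\label{eq:ex}
\left\{\begin{aligned}
\dot x(t)&=(-3+\delta)\,x(t)+w(t),\\
z(t)&=\mathsf Jx(t)+\textstyle\sum_{k=0}^{K-1}w(t-\tau_k)+\tfrac15(4\mathsf J-3I)\,w(t-\tau_K).
\end{aligned}\right.
\end{equation}
Take $K=3$, $\tau_1=0.01$ and $(\tau_2,\tau_3)$ uniformly distributed on $[0.01,0.02]^2$. Then $\omega_p$ is finite with probability one, but exceeds $10^{45}$ with probability greater than $1/2$. With four small delays, on the other hand, $\omega_p$ is infinite with probability close to one, although $\T_a$ has no interior point. These claims are proved in Section~\ref{sec:examples}.
\end{example}

To describe the systems that behave in this way, call $(\delta,u,v)$ a \emph{worst-case triple at $\theta$} if $u$ and $v$ are unit vectors and $u^H\hat D(\theta,\delta)v=\gamma_a$. Its \emph{drift} is
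\[
\partial_\nu\Re\big(u^HF(0,\theta,\delta)v\big)=\Im\big(u^H\hat C(\theta,\delta)\hat B(\theta,\delta)v\big).
\]
Complex conjugation gives a worst-case triple at $-\theta$ with the opposite drift.

\begin{definition}
System \eqref{eq:sys} has an \emph{overshoot of order} $r\in\{1,2\}$ if, for some $a>0$, we have $\max_\theta g(\nu,\theta)\ge\gamma_a+a\nu^r$ for all small $\nu>0$.
\end{definition}

A single worst-case triple with non-zero drift gives an overshoot of order 1, and order 1 implies order 2. An overshoot suffices for our upper bounds on the size of $\T_a$. The lower bounds use the following non-degeneracy conditions, which \eqref{eq:ex} satisfies for every $K$.

\begin{assumption}
\label{asm}
\begin{enumerate}
\item[(i)] The maximisers of $h$ are the points of $\pm\theta^\star+2\pi\Z^K$. Moreover $h(\theta^\star+\xi)=\gamma_a-\frac12\|\xi\|_H^2+o(|\xi|^2)$, where $\|\xi\|_H^2=\xi^TH\xi$ and $H$ is positive definite.
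\item[(ii)] All worst-case triples at $\theta^\star$ have the same drift $\beta>0$.
\item[(iii)] With all delays set to zero, the system is exponentially stable for all $\delta\in\hat\delta$, and $\sup_\omega G(\omega;0)<\gamma_a$.
\end{enumerate}
\end{assumption}

Under this assumption, Theorem~\ref{thm:size} gives the size of $\T_a$ for every $K$ and identifies $K=3$ as the critical case. Theorem~\ref{thm:cut} bounds the necessary cut-off and the mean truncation error from below for three small delays.

The related work falls into two groups. The first concerns delay systems. Gumussoy and Michiels \cite{GM1,GM2} introduced the strong $\mathcal H_\infty$-norm and showed that each level strictly above $\gamma_a$ is crossed only at bounded frequencies. They gave an example of either case at $\tau=(1,2)$, and observed peaks that move to infinity as the delays approach commensurate values. For commensurate delays, expansions in $1/s$ are used in \cite{BFP} to decide from which side a root chain approaches its asymptote. To our knowledge, the size of $\T_a$ and the distribution of $\omega_p$ have not been determined before.

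The second group concerns Diophantine approximation and supplies our methods. Lemma~\ref{lem:khin} is a variant of the inhomogeneous Khintchine theorem of Sz\"usz \cite{Sz}, proved with the density argument of Cassels \cite{Ca}. Lemma~\ref{lem:cantor} uses a nested construction of the type in \cite{KM}. Full dimension for fixed shifts of the usual kind is shown in \cite{ET}, and sharp homogeneous estimates are given in \cite{Si}. Poisson laws for Diophantine approximation are derived from multiple mixing in \cite{DFL,BG}. We need such a law for an arbitrary fixed irrational translate of $\Z^3$. As we know no reference for that case, we prove it directly (Lemma~\ref{lem:law}).

Section~\ref{sec:lattice} collects the results on lattices, and Section~\ref{sec:size} applies them to $\T_a$. Section~\ref{sec:cut} turns to the numerical algorithm. Generalisations, examples and conclusions follow in Sections~\ref{sec:gen}--\ref{sec:concl}, and two longer proofs are placed in the appendix.

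\section{Lattice points close to a ray}
\label{sec:lattice}

We write points of $\R^{1+d}$ as $(q,p)$ with $q\in\R$ and $p\in\R^d$, and ask how closely a translate of $\Z^{1+d}$ approaches the ray $p=q\alpha$. The symbol $|\cdot|$ denotes the maximum norm of a vector and the Lebesgue measure of a set. The positive constants $c$ and $C$ may change from line to line.

\subsection{Typical slopes}

\begin{lemma}
\label{lem:count}
Let $f\in C_c^\infty(\R^{1+d})$ have integral one and let $J\subset\R^d$ be a cube. There is a $C$ such that, for all $y\in\R^{1+d}$, $X\ge1$ and $\rho>0$,
\[
\int_J\Bigg|\frac1{X\rho^d}\sum_{(q,p)\in y+\Z^{1+d}}f\Big(\frac qX,\frac{p-q\alpha}\rho\Big)-1\Bigg|\,d\alpha\le\frac C{X\rho^d}+\frac C{X^2}.
\]
\end{lemma}
\begin{proof}
By Poisson summation the integrand is at most
\[
\sum_{(k,l)\ne0}\big|\hat f\big(X(k+l\cdot\alpha),\rho l\big)\big|
\le C\sum_{(k,l)\ne0}(1+X|k+l\cdot\alpha|)^{-2}(1+\rho|l|)^{-d-1},
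\]
where $(k,l)\in\Z\times\Z^d$. The terms with $l=0$ sum to $O(X^{-2})$. For $l\ne0$, the number $l\cdot\alpha$ is uniform modulo one when $\alpha$ is uniform on a unit cube. The first factor, summed over $k$, therefore has integral $2/X$ over such a cube. Finally, $\sum_{l\ne0}(1+\rho|l|)^{-d-1}\le C\rho^{-d}$.
\end{proof}

\begin{lemma}
\label{lem:khin}
Let $c,\eta>0$, $X_n\to\infty$ and $y_n\in\R^{1+d}$. For almost every $\alpha\in\R^d$ there are infinitely many $n$ for which some $(q,p)\in y_n+\Z^{1+d}$ satisfies
\[
X_n/(1+\eta)\le q\le X_n,\qquad |q\alpha-p|\le cX_n^{-1/d}.
\]
\end{lemma}
\begin{proof}
Fix $n_0$ and a cube $J$, and let $N$ be the set of $\alpha\in J$ without a solution for any $n\ge n_0$. Fix $\Lambda>1$. Apply Lemma~\ref{lem:count} with $\rho=\Lambda X_n^{-1/d}$ and $f$ supported in $[1/(1+\eta),1]\times[-1,1]^d$. The sum vanishes on a set of measure at most $C\Lambda^{-d}+o(1)$. By Fatou's lemma, it is non-zero for infinitely many $n$ outside a set of measure $C\Lambda^{-d}$.

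For such $\alpha$ and $n\ge n_0$, a point $p/q$ with $q$ in the required range lies within $(1+\eta)\Lambda X_n^{-1-1/d}$ of $\alpha$. The ball of radius $cX_n^{-1-1/d}$ about $p/q$ misses $N$, so $\alpha$ is not a density point of $N$. Lebesgue's density theorem gives $|N|\le C\Lambda^{-d}$, and $\Lambda$ is arbitrary.
\end{proof}

\subsection{The first close point}

Fix $y=(y_0,\dots,y_d)$ and $\Gamma=y+\Z^{1+d}$. For a symmetric convex body $E\subset\R^d$ and $\eps>0$ define
\begin{equation}
\label{eq:first}
q_{\eps,E}(\alpha)=\min\big\{q>0:\ (q,p)\in\Gamma,\ q\alpha-p\in\sqrt{\eps/q}\,E\big\},
\end{equation}
with $\min\emptyset=\infty$. We omit $E$ if it is $[-1,1]^d$. The positive values of $q\in y_0+\Z$ are bounded away from zero. For $\alpha$ in a cube $J$ and $\eps\le1$, each of them involves $O(q^d)$ values of $p$. Hence
\begin{equation}
\label{eq:union}
\big|\{\alpha\in J:q_{\eps,E}(\alpha)\le X\}\big|\le C\sum_{0<q\le X}(\eps/q)^{d/2}.
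\end{equation}
The series converges exactly when $d\ge3$. The next two lemmas, proved in the appendix, describe the borderline case $d=2$. In both, $J$ is a closed square.

\begin{lemma}
\label{lem:cantor}
Let $y\in\R^3\setminus\Z^3$. There is a $C$ such that the following holds for all small $\eps$.
\begin{enumerate}
\item[(i)] The set $\{\alpha\in J:q_\eps(\alpha)=\infty\}$ has Hausdorff dimension at least $2-C\eps$.
\item[(ii)] For every $\eps'>0$ there is a $c'>0$ such that, for all $X\ge1$,
\[
\big|\{\alpha\in J:\ q_\eps(\alpha)>X,\ q_{\eps'}(\alpha)\le X/c'\}\big|\ge c'X^{-C\eps}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:law}
Let $y\in\R^3\setminus\mathbb Q^3$ and let $E$ be a solid ellipse centred at the origin. For every $s>0$,
\[
\lim_{\eps\to0}\big|\{\alpha\in J:\eps\log q_{\eps,E}(\alpha)>s\}\big|=|J|\,e^{-s|E|}.
\]
\end{lemma}

\section{Relation between the number of delays and the size of $\T_a$}
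\label{sec:size}

Section~\ref{sec:prelim} translates the inequality $G(\omega;\tau)>\gamma_a$ into a lattice condition. Sections~\ref{sec:upper} and \ref{sec:lower} bound $\T_a$ from above and below, and Section~\ref{sec:main} combines the bounds. Throughout, $d=K-1$ and $\tau=\tau_1(1,\alpha)$.

\subsection{Preliminary results}
\label{sec:prelim}

\begin{lemma}
\label{lem:target}
Suppose the system has an overshoot of order $r$. There are $c,\eta>0$ such that, for every large $\Omega$, some $\theta_\Omega\in\R^K$ has the following property: $G(\omega;\tau)>\gamma_a$ whenever
\[
\Omega/(1+\eta)\le\omega\le\Omega\quad\text{and}\quad\dist(\omega\tau,\theta_\Omega+2\pi\Z^K)\le c\,\Omega^{-r/2}.
\]
\end{lemma}
\begin{proof}
Put $\nu_1=1/\Omega$. Choose $\theta_\Omega$, $\delta$ and unit vectors $u,v$ that maximise $\Re(u^HF(\nu_1,\theta,\delta)v)$, and let $f(\nu,\theta)=\Re(u^HF(\nu,\theta,\delta)v)-\gamma_a$. At $(\nu_1,\theta_\Omega)$ we have $f\ge a\nu_1^r$ and $\nabla_\theta f=0$. As $f(0,\theta_\Omega)\le0$, Taylor's formula also gives $\partial_\nu f\ge-C\nu_1$ there. For $\nu_1\le\nu\le(1+\eta)\nu_1$ and $|\theta-\theta_\Omega|\le c\nu_1^{r/2}$ it follows that
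\[
f(\nu,\theta)\ge a\nu_1^r-C(\eta\nu_1^2+\eta^2\nu_1^2+c^2\nu_1^r).
\]
Since $r\le2$, this is positive if $c$ and $\eta$ are small.
\end{proof}

For small delays there is a nearly exact converse. Fix a closed cube $\mathcal P\subset(0,\infty)^K$ with sides parallel to the axes, and let $\Pb$ be the uniform probability measure on $b\mathcal P$. Under Assumption~\ref{asm} we take $y=\theta^\star/2\pi$ in \eqref{eq:first}. The drifts at $\theta^\star$ and $-\theta^\star$ differ, so $y\notin\Z^K$. Put
\[
\eps_\tau=\frac{\beta\tau_1}{4\pi^3},\qquad
E_\alpha=\Big\{\zeta\in\R^d:\min_{s\in\R}\|(0,\zeta)+s(1,\alpha)\|_H\le1\Big\}.
\]

\begin{lemma}
\label{lem:dict}
Let Assumption~\ref{asm} hold, $K\ge2$ and $0<\eta<1$. There are $c,C>0$ such that, for all small $b$, we have $b\mathcal P\subset\T$ and every $\tau\in b\mathcal P$ satisfies the following.
\begin{enumerate}
\item[(a)] If $\omega\ge0$ and $G(\omega;\tau)>\gamma_a$, then $q_{(1+\eta)\eps_\tau,E_\alpha}(\alpha)\le Cb\,\omega$.
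\item[(b)] If $q=q_{(1-\eta)\eps_\tau,E_\alpha}(\alpha)$ is finite, then $\gamma(\tau)\ge\gamma_a+cb/q$ and $\omega_p(\tau)\le Cq/b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Characteristic roots in the closed right half-plane are bounded uniformly in $\delta$ and $\tau$. Assumption~\ref{asm}(iii) and compactness therefore give $b\mathcal P\subset\T$.

Up to $O(\nu^2)$, $g(\nu,\theta)$ is the maximum over $(\delta,u,v)$ of $\Re(u^H\hat Dv)+\nu\Im(u^H\hat C\hat Bv)$. As $(\nu,\theta)\to(0,\theta^\star)$, the maximisers of this expression, and those of its first term, accumulate only at worst-case triples. Inserting the former gives the upper bound, and inserting the latter the lower bound, in
\begin{equation}
\label{eq:expand}
g(\nu,\theta^\star+\xi)=\gamma_a-\big(\tfrac12+o(1)\big)\|\xi\|_H^2+\big(\beta+o(1)\big)\nu .
\end{equation}
Near $-\theta^\star$ the drift is $-\beta$, so $g<\gamma_a$ there for small $\nu>0$. We shall also use the identity
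\begin{equation}
\label{eq:xi}
\omega\tau-2\pi(q,p)=2\pi\big((0,q\alpha-p)+s(1,\alpha)\big),\qquad s=\omega\tau_1/2\pi-q .
\end{equation}
Below, $o(1)$ refers to $b\to0$ and is uniform.

(a) On bounded intervals $G(\cdot;\tau)$ tends uniformly to $G(\cdot;0)<\gamma_a$. Hence $\omega\to\infty$ as $b\to0$. By \eqref{eq:hf} and \eqref{eq:expand}, some $(q,p)\in\Gamma$ satisfies
\[
\tfrac12\|\omega\tau-2\pi(q,p)\|_H^2\le(\beta+o(1))/\omega .
\]
The points of $\Gamma$ are bounded away from zero, and the components of $\tau$ are comparable. Thus $q\ge c$ and $\omega\tau_1=(1+o(1))2\pi q$. Now \eqref{eq:xi} gives $q\alpha-p\in\sqrt{(1+o(1))\eps_\tau/q}\,E_\alpha$.

(b) Let $(q,p)$ attain the minimum in \eqref{eq:first}. Choose $s=O(\sqrt b)$ to minimise the $H$-norm of \eqref{eq:xi}, and put $\omega=2\pi(q+s)/\tau_1$. The vector $\xi$ in \eqref{eq:xi} then satisfies $\frac12\|\xi\|_H^2\le(1-\eta+o(1))\beta/\omega$. By \eqref{eq:expand}, $G(\omega;\tau)\ge\gamma_a+\eta\beta/(2\omega)$. By \eqref{eq:hf}, the gain is smaller than this at all frequencies above $\max\{1/\nu_0,\,2M\omega/(\eta\beta)\}$.
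\end{proof}

Take $\eta=1/2$. Since $E_\alpha$ is comparable to $[-1,1]^d$, there are constants $c_1,C_1>0$ such that, for small $b$ and $\tau\in b\mathcal P$,
\begin{equation}
\label{eq:crude}
G(\omega;\tau)>\gamma_a\ \Rightarrow\ q_{C_1b}(\alpha)\le Cb\,\omega,
\qquad\quad
\gamma(\tau)\ge\gamma_a+\frac{cb}{q_{c_1b}(\alpha)} .
\end{equation}

\subsection{Link between an overshoot and a finite peak frequency}
\label{sec:upper}

\begin{proposition}
\label{prop:upper}
If the system has an overshoot of order 2, then $\T_a$ is closed in $\T$ and nowhere dense. It is empty for $K=1$ and has measure zero for $K=2$.

If the system has an overshoot of order 1, then $\T_a$ also has measure zero for $K=3$. For $K=2$, each compact subset of $\T_a$ then lies on finitely many lines through the origin, all of rational slope.
\end{proposition}
\begin{proof}
The set $\T_a$ is defined by the closed conditions $G(\omega;\tau)\le\gamma_a$. By Lemma~\ref{lem:target} it misses the grid $(\theta_\Omega+2\pi\Z^K)/\Omega$ for every large $\Omega$, so it is nowhere dense. If $K=1$ and $\Omega$ is large, $\omega\tau$ takes every value modulo $2\pi$ in the window of that lemma. Hence $\T_a$ is empty.

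Now fix $\tau_1$ and put $X=\tau_1\Omega/2\pi$. Taking $s=0$ in \eqref{eq:xi}, we see that $\tau\notin\T_a$ if some $(q,p)\in\theta_\Omega/2\pi+\Z^K$ satisfies
\begin{equation}
\label{eq:hit}
X/(1+\eta)\le q\le X,\qquad 2\pi|q\alpha-p|\le c\,\Omega^{-r/2}.
\end{equation}
For $(K,r)=(2,2)$ and $(K,r)=(3,1)$ we have $r/2=1/d$. Lemma~\ref{lem:khin} then solves \eqref{eq:hit} for almost every $\alpha$.

Finally let $(K,r)=(2,1)$, with $\tau$ in a compact set. Suppose $|\alpha-l/k|\le k^{-2}$ for a reduced fraction $l/k$. For any $k$ consecutive values of $q$, the numbers $q\alpha$ come within $2/k$ of every point modulo one. With $\Omega=Ck$ the window in \eqref{eq:hit} contains $k$ such values. Moreover $4\pi/k\le c\,\Omega^{-1/2}$ once $k\ge k_0$. A fraction with $k\ge k_0$ exists unless $\alpha$ is rational with denominator below $k_0$.
\end{proof}

\begin{remark}
The robust $\mathcal H_\infty$-norm and its strong version are known to agree at rationally independent delays \cite[Property 4]{AM}, a set without interior for $K\ge2$. For systems with an overshoot, they agree on the open and dense subset $\T\setminus\T_a$ of $\T$.
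\end{remark}

\subsection{Link between small delays and the asymptotic value}
\label{sec:lower}

\begin{proposition}
\label{prop:lower}
Let Assumption~\ref{asm} hold. For $K=2$, the set $\T_a$ contains segments of infinitely many lines through the origin. For $K=3$ and small $b$, the set $\T_a\cap b\mathcal P$ has Hausdorff dimension at least $3-Cb$. For $K\ge4$ and small $b$, we have $\Pb(\T_a)\ge1-Cb^{(K-1)/2}$.
\end{proposition}
\begin{proof}
By \eqref{eq:crude}, a point $\tau\in b\mathcal P$ lies in $\T_a$ if $q_{C_1b}(\alpha)=\infty$.

Let $K=2$ and let $\alpha$ be a positive integer. Then $q\alpha-p\in\alpha y_0-y_1+\Z$. If this coset is not $\Z$, then $q_{C_1b}(\alpha)=\infty$ for small $b$. As $y\notin\Z^2$, this happens for at least one of any two consecutive integers $\alpha$. For each such $\alpha$, take a cube $\mathcal P$ containing $(1,\alpha)$.

For $K=3$, choose an interval $I$ and a square $J$ such that $\tau\in b\mathcal P$ whenever $\tau_1\in bI$ and $\alpha\in J$. Lemma~\ref{lem:cantor}(i) gives dimension $2-Cb$ in $\alpha$, and the free variable $\tau_1$ adds one.

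For $K\ge4$, let $X\to\infty$ in \eqref{eq:union} and integrate over $\tau_1$.
\end{proof}

\subsection{Main theoretical result}
\label{sec:main}

\begin{theorem}
\label{thm:size}
Under Assumption~\ref{asm}, the set $\T_a$ is closed in $\T$ and nowhere dense. It is
\begin{enumerate}
\item[(a)] empty if $K=1$;
\item[(b)] of Hausdorff dimension one if $K=2$;
\item[(c)] of measure zero and Hausdorff dimension three if $K=3$;
\item[(d)] of positive measure if $K\ge4$, with $\Pb(\T_a)\to1$ as $b\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption~\ref{asm}(ii) gives an overshoot of order 1, so Propositions~\ref{prop:upper} and \ref{prop:lower} both apply.
\end{proof}

For these systems, a finite root is thus the first cause of instability for almost all delays exactly when $K\le3$.

\section{Lower bounds for the numerical algorithm}
\label{sec:cut}

Let $\tau\in\T$ and $\Re(s)\ge0$. By \cite[Lemma 4]{AM}, the point $s$ lies in the pseudo-spectrum for the bound $\|\Delta\|_2\le\epsilon$ if and only if $\max_\delta\sigma_1(T(s;\delta,\tau))\ge1/\epsilon$. Suppose that all optimisation problems in the algorithm of \cite[Section 4]{AM} are solved globally. With cut-off $\lb$ it then returns
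\[
\gamma_\lb(\tau)=\max\Big\{\gamma_a,\ \sup\big\{\sigma_1(T(s;\delta,\tau)):\delta\in\hat\delta,\ \Re(s)\ge0,\ |\Im(s)|\le\lb\big\}\Big\}.
\]

\begin{lemma}
\label{lem:exact}
For $\tau\in\T$ and $\lb\ge1/\nu_0$ we have $0\le\gamma-\gamma_\lb\le M/\lb$. For $\tau\in\T\setminus\T_a$ and any $\lb$, we have $\gamma_\lb=\gamma$ if and only if $\lb\ge\omega_p$.
\end{lemma}
\begin{proof}
The maximum principle gives $\gamma_a\le\gamma_\lb\le\gamma$. Clearly $\gamma_\lb=\gamma$ if $\tau\in\T_a$ or $\omega_p\le\lb$. Otherwise \eqref{eq:hf} gives $\gamma\le\gamma_a+M/\lb$.

Suppose $\gamma_\lb=\gamma>\gamma_a$. As $\Re(s)\to\infty$, $T$ tends uniformly to $\tilde D_0(\delta)$. This matrix is the mean of $\hat D(\cdot,\delta)$, so its norm is at most $\gamma_a$. The supremum is therefore attained at some $(s,\delta)$, with singular vectors $u$ and $v$. If $\Re(s)>0$, then $u^HTv$ is constant by the maximum principle, which contradicts its limit. Hence $s$ is imaginary and $\omega_p\le\lb$.
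\end{proof}

\begin{lemma}
\label{lem:strip}
Let Assumption~\ref{asm} hold and let $\lb$ exceed a constant that depends only on the system. If $\tau\in\T$ and $G(\cdot;\tau)\le\gamma_a$ on $[0,\lb+2\pi/\tau_1]$, then $\gamma_\lb(\tau)=\gamma_a$.
\end{lemma}
\begin{proof}
Choose $\lambda\in[\lb,\lb+2\pi/\tau_1]$ such that $\lambda\tau_1$ has distance at least $\pi/2$ from $\pm\theta_1^\star+2\pi\Z$. Let $\Im(s)=\lambda$ and $\Re(s)\ge0$. The matrix $\sum_k\tilde D_k(\delta)e^{-s\tau_k}$ is the mean of $\hat D(\cdot,\delta)$ under a product of Poisson kernels centred at $\lambda\tau$. The first kernel gives mass at least $1/4$ to the arc $|\theta_1-\lambda\tau_1|\le\pi/4$, on which $h\le\gamma_a-c$. Hence
\[
\sigma_1(T(s;\delta,\tau))\le\gamma_a-c/4+O(1/\lb)\le\gamma_a .
\]
By symmetry and the hypothesis, this bound holds on the whole boundary of the half-strip $\Re(s)\ge0$, $|\Im(s)|\le\lambda$. As $T$ is bounded and analytic, it holds inside by the Phragm\'en--Lindel\"of principle.
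\end{proof}

\begin{theorem}
\label{thm:cut}
Let $K=3$ and let Assumption~\ref{asm} hold. There is a $C$ such that (a) and (b) hold for all small $b$.
\begin{enumerate}
\item[(a)] For all $\lb\ge2$, $\ \Pb(\gamma_\lb=\gamma)=\Pb(\omega_p\le\lb)\le Cb\log\lb$.
\item[(b)] There is a $c_b>0$ such that, for all large $\lb$,
\[
\Pb\big(\gamma-\gamma_\lb\ge c_b/\lb\big)\ge c_b\,\lb^{-Cb}.
\]
\item[(c)] If moreover $\theta^\star\notin2\pi\mathbb Q^3$, then for every $s>0$
\[
\lim_{b\to0}\Pb\big(\kappa(\tau)\log\omega_p(\tau)>s\big)=e^{-s},\qquad
\kappa(\tau)=\frac{\beta}{4\pi^2}\sqrt{\frac{\tau^TH\tau}{\det H}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The equality follows from Theorem~\ref{thm:size}(c) and Lemma~\ref{lem:exact}. If $\omega_p\le\lb$, then $q_{C_1b}(\alpha)\le\lb$ by \eqref{eq:crude}. Now apply \eqref{eq:union}.

(b) Take $I$ and $J$ as in the proof of Proposition~\ref{prop:lower}. Apply Lemma~\ref{lem:cantor}(ii) with $\eps=C_1b$, $\eps'=c_1b$ and $X=\lb$. Let $\alpha$ lie in the resulting set and let $\tau_1\in bI$. For small $b$ and large $\lb$ we have $Cb(\lb+2\pi/\tau_1)\le\lb$. The first part of \eqref{eq:crude} and Lemma~\ref{lem:strip} therefore give $\gamma_\lb=\gamma_a$. The second part of \eqref{eq:crude} gives $\gamma\ge\gamma_a+cbc'/\lb$.

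(c) The quadratic form that defines $E_\alpha$ is a Schur complement, with determinant $\det H/\|(1,\alpha)\|_H^2$. Hence $\eps_\tau|E_\alpha|=\kappa(\tau)$. By Lemma~\ref{lem:dict},
\[
C^{-1}q_{(1+\eta)\eps_\tau,E_\alpha}(\alpha)\le b\,\omega_p(\tau)\le C\,q_{(1-\eta)\eps_\tau,E_\alpha}(\alpha).
\]
Condition on $\tau_1/b$, so that $\alpha$ is uniform on a square that does not depend on $b$. Divide it into squares on each of which $(1-\eta)E\subset E_\alpha\subset(1+\eta)E$ for a fixed ellipse $E$. Apply Lemma~\ref{lem:law} on each, and note that $\eps_\tau\log b\to0$. The upper and lower limits of the conditional probability are then $\exp(-s(1+O(\eta)))$. Let $\eta\to0$ and integrate over $\tau_1/b$ using dominated convergence.
\end{proof}

By (a), a cut-off that is exact for half of the delays is at least $e^{c/b}$. When (c) applies, this order is sharp. By (b) and Lemma~\ref{lem:exact}, the mean error lies between $c_b^2\lb^{-1-Cb}$ and $M/\lb$. Averaging over the delays thus raises the order of convergence by at most $Cb$.

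\begin{remark}
An error $\eta$ is always achieved with $\lb=O(1/\eta)$. The exponential bound concerns exactness, and with it the correct identification of the critical root. All the lower bounds apply to frequency truncation; we make no claim about other algorithms.
\end{remark}

\section{Generalisations}
\label{sec:gen}

\subsection{Delays outside the direct feed-through}

Only delays in the feed-through count towards the threshold. Let $K>3$, and suppose that a worst-case triple $(\delta,u,v)$ at some $\theta^\star$ has drift $\beta>0$ and $\tilde D_k(\delta)=0$ for $k>3$. Then $\T_a$ still has measure zero.

To see this, split vectors as $\theta=(\theta',\theta'')$ with $\theta'\in\R^3$. For small $\nu>0$ and $\theta$ near $\theta^\star$,
\[
\Re(u^HFv)\ge\gamma_a-C|\theta'-(\theta^\star)'|^2+\beta\nu/2 .
\]
For almost every $\tau'$, Lemma~\ref{lem:khin} gives frequencies $\omega_i$ with $\omega_{i+1}\ge\omega_i+1$ and
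\[
C\dist\big(\omega_i\tau',(\theta^\star)'+2\pi\Z^3\big)^2\le\beta/(4\omega_i).
\]
By Weyl's metric theorem \cite{We}, such a sequence makes $\omega_i\tau''$ equidistributed modulo $2\pi$ for almost every $\tau''$. Then $G(\omega_i;\tau)>\gamma_a$ for some $i$, and Fubini's theorem concludes the argument.

\subsection{Uncertainties on the delays}

Let the delays range over a compact subset of $\T$ with non-empty interior, independently of $\delta$ (cf.\ \cite[Section 5.1]{AM}). If the system has an overshoot, this subset is not contained in $\T_a$, by Proposition~\ref{prop:upper}. For every $K$, the worst-case norm then exceeds $\gamma_a$ and comes from a finite root crossing.

\section{Examples}
\label{sec:examples}

We first prove the claims of Example~\ref{ex:main}. Let $\varphi=\arccos(-3/5)=2.214\ldots$ The transfer function of \eqref{eq:ex} is a normal matrix with eigenvalues
\[
1+\sum_{k=1}^{K-1}e^{-s\tau_k}+e^{\pm\jmath\varphi}e^{-s\tau_K}\pm\frac{\jmath}{s+3-\delta}.
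\]
With $\mathbf 1$ the vector of ones, it follows that
\[
\gamma_a=K+1,\qquad\theta^\star=(0,\dots,0,\varphi),\qquad\beta=1,\qquad H=I-\frac{\mathbf 1\mathbf 1^T}{K+1}.
\]
The delay-free gain is at most $|K+e^{\jmath\varphi}|+\frac12<K+1$, so Assumption~\ref{asm} holds. The largest singular value of $\hat D(\theta^\star)$ is simple, so the assumption survives small changes of the nominal matrices. The claim for four delays is Theorem~\ref{thm:size}(d). Since $2\cos\varphi$ is not an algebraic integer, $\varphi/\pi$ is irrational, and Theorem~\ref{thm:cut}(c) applies for $K=3$.

Now let $\tau=(1,\alpha_1,\alpha_2)/100$ with $\alpha\in[1,2]^2$. The proof of Proposition~\ref{prop:upper} keeps $\tau_1$ fixed, so $\omega_p<\infty$ for almost every $\alpha$. For $0\le\omega\le20$ we have $G\le2+2\cos(0.9)+\frac12<4$.

Suppose $\omega>20$ and $G(\omega;\tau)>4$. For one choice of sign, write $\xi=\omega\tau\mp\theta^\star-2\pi(q,p)\in(-\pi,\pi]^3$ with $(q,p)\in\Z^3$, and put $\xi_0=0$. Then
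\[
\sum_{0\le k<l\le3}|e^{\jmath\xi_k}-e^{\jmath\xi_l}|^2=16-\Big|\sum_{k=0}^3e^{\jmath\xi_k}\Big|^2<\frac8\omega<0.4 .
\]
All differences $|\xi_k-\xi_l|$ are therefore below $0.65$, and
\[
4\|\xi\|_H^2=\sum_{k<l}(\xi_k-\xi_l)^2\le8.4/\omega .
\]
If $q=0$, then $\omega\tau_3<1.3$ and $|\xi_3|>0.9$, which is impossible. Hence $q\ge1$ and $\omega\ge560q$. Since $H^{-1}=I+\mathbf 1\mathbf 1^T$, the Cauchy--Schwarz inequality gives, for $k=1,2$,
\[
4\pi^2(q\alpha_k-p_k\mp y_k)^2=(\xi_{k+1}-\alpha_k\xi_1)^2\le6\|\xi\|_H^2\le\frac{12.6}{560q}.
\]
For given $q$ and sign, this confines $\alpha$ to an area of at most $12.6/(560\pi^2q)<0.0023/q$. As $\sum_{q\le10^{45}/560}1/q<99$, the probability that $\omega_p\le10^{45}$ is below $0.46$.

\begin{example}
Example 4 of \cite{AM} has $K=2$ and $\gamma_a=10.1$, and is stable for all delays. It is shown there that a root chain causes the loss of strong stability at $\tau=(1,2)$. At $\delta=(0.2,0)$ and $\theta=(0,\pi)$ we find
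\[
F(1/\omega,\theta,\delta)=10.1+\frac{2.1}{\jmath\omega+0.8},\qquad
\Re(F)=10.1+\frac{1.68}{\omega^2+0.64}.
\]
This is an overshoot of order 2. By Proposition~\ref{prop:upper}, the norm exceeds $10.1$ and a finite root crosses first on an open set of delays of full measure.
\end{example}

\begin{example}
For $K=3$, order 1 cannot be replaced by order 2 in Proposition~\ref{prop:upper}. Consider
\[
T(s)=1+e^{-s\tau_1}+e^{-s\tau_2}-e^{-s\tau_3}+\frac1{s+2}.
\]
Here $\gamma_a=4$ is attained only at $\theta^\star=(0,0,\pi)$ modulo $2\pi$, and the delay-free norm is $5/2$. There is an overshoot of order 2, since $g(1/\omega,\theta^\star)\ge4+2/(\omega^2+4)$. As $\Im\hat D(\theta^\star+\xi)=O(|\xi|)$, we have
\[
g(\nu,\theta^\star+\xi)^2\le16-c|\xi|^2+C(\nu|\xi|+\nu^2)
\]
for $|\xi|\le\pi$. A gain above 4 thus requires $|\xi|\le C\nu$. As in Lemma~\ref{lem:dict}(a), for $\tau\in b\mathcal P$ this gives $(q,p)\in\Gamma$ with $q\ge1$ and $|q\alpha-p|\le Cb/q$. Summing over $q$ yields $\Pb(\T_a)\ge1-Cb^2$.
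\end{example}

\section{Conclusion}
\label{sec:concl}

For systems satisfying Assumption~\ref{asm}, the choice between the two cases in the characterisation of \cite{AM} is a problem of inhomogeneous Diophantine approximation, with a threshold at three delays. At the threshold a finite root almost surely crosses first, but for small delays it typically does so at an exponentially large frequency. A cut-off that makes the pseudo-spectra based algorithm exact must be equally large. It is therefore better chosen from the desired accuracy, using the bound $M/\lb$, whose exponent is nearly optimal even on average. We have not determined the limit law for rational $\theta^\star/2\pi$, nor the best constant $C$ in Theorem~\ref{thm:cut}(b).

\appendix
\section{The first close point in dimension two}

\subsection{Proof of Lemma~\ref{lem:cantor}}

For a square $S=\alpha_S+\ell[0,1]^2$, define the unimodular map
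\[
g_S(q,p)=(\tilde q,\tilde p)=\big(\ell^{2/3}q,\ \ell^{-1/3}(p-q\alpha_S)\big).
\]
For $\alpha=\alpha_S+\ell a$, the inequality $|q\alpha-p|\le\sqrt{\eps/q}$ becomes
\begin{equation}
\label{eq:scaled}
|\tilde qa-\tilde p|\le\sqrt{\eps/\tilde q}.
\end{equation}
Let $\Gamma'=\Gamma\cup(\Z^3\setminus\{0\})$. Call $S$ \emph{good} if all points of $g_S\Gamma'$ have norm at least $\mu$. For small $\mu$, the square $J$ is good and no point of $g_J\Gamma$ has $0<\tilde q<\mu/2$. Below, $C_0$ denotes absolute constants and $C_\mu$ constants that depend only on $\mu$.

Let $S$ be good. By Minkowski's second theorem, $g_S\Z^3$ has a fundamental cell of diameter at most $C_\mu$. So $g_S\Gamma'$ has at most $C_0Y^3+C_\mu$ points of norm at most $Y$. Let $R\ge2$ be an integer, and let $\Pi$ consist of the points of $g_S\Gamma'$ with $\mu/2\le|\tilde q|<\mu R^2$ and $|\tilde p|\le2|\tilde q|$. Summing over dyadic ranges gives
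\begin{equation}
\label{eq:sums}
\sum_\Pi1\le C_0\mu^3R^6+C_\mu,\quad
\sum_\Pi|\tilde q|^{-2}\le C_0\mu R^2+C_\mu,\quad
\sum_\Pi|\tilde q|^{-3}\le C_0\log R+C_\mu .
\end{equation}

Divide $S$ into $R^6$ equal squares. For the one with corner $\alpha_S+\ell a$, the new coordinates are $(R^{-2}\tilde q,\,R(\tilde p-\tilde qa))$. We discard two kinds of squares.

First we discard those that are not good. For such a square, some point has $|\tilde q|<\mu R^2$ and $|\tilde p-\tilde qa|<\mu/R$. Since $S$ is good, this point lies in $\Pi$. Each point of $\Pi$ accounts for a fraction of at most $(3\mu/(R\tilde q))^2$ of the squares.

Next we discard those that meet a set \eqref{eq:scaled} defined by a point of $g_S\Gamma$ with $\mu/2\le\tilde q<\mu R^2/2$. If $\eps\le\mu^3/8$, such a point also lies in $\Pi$. It accounts for a fraction of at most $(2\sqrt\eps\,\tilde q^{-3/2}+2R^{-3})^2$.

By \eqref{eq:sums}, the total fraction discarded is at most
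\[
C_0(\mu^3+\eps\log R)+C_\mu(\eps+R^{-2}).
\]
Fix $\mu$ with $C_0\mu^3\le1/8$ and take $R=\lfloor\exp(1/(8C_0\eps))\rfloor$. For small $\eps$ at least half of the squares remain. Keep exactly $\lceil R^6/2\rceil$ of them and iterate, starting from $J$.

The squares of generation $n$ have side $\ell_n=\ell_0R^{-3n}$ and total area at least $2^{-n}|J|$. By induction, $q_\eps\ge\frac\mu2\ell_n^{-2/3}$ on them. Thus $q_\eps=\infty$ on the limit set. By the mass distribution principle, this set has dimension at least $2-\log2/(3\log R)$, which proves (i).

For (ii), take the least $n$ with $\frac\mu2\ell_n^{-2/3}>X$. Then $2^{-n}\ge cX^{-C\eps}$ and $\ell_n^{-2/3}\le CR^2X$. For each square $S$ of generation $n$, the bound on the fundamental cell gives a point of $g_S\Gamma$ with $1\le\tilde q\le C_\mu$ and $\tilde p/\tilde q\in[\frac14,\frac34]^2$. This point satisfies \eqref{eq:scaled}, with $\eps'$ in place of $\eps$, on a fraction of $S$ that is bounded below in terms of $\eps'$ and $\mu$. There $q_{\eps'}\le C_\mu\ell_n^{-2/3}$. \qed

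\subsection{Proof of Lemma~\ref{lem:law}}

We use Bernstein's method of blocks separated by gaps. For $(q,p)\in\Gamma$ with $q>0$, let $E_{q,p}=p/q+\sqrt\eps\,q^{-3/2}E$. Fix a large integer $N$ and put
\[
\lambda=s/N,\qquad Q_i=e^{i\lambda/\eps},\qquad L=e^{\lambda/(N\eps)},\qquad I_i=[LQ_{i-1},Q_i]\quad(1\le i\le N).
\]
As in \eqref{eq:union}, the values $q\le Q_N$ outside the blocks $I_i$ cover an area of at most $C/N+o(1)$ in $J$. Here and below, $o(1)$ refers to $\eps\to0$ and $C$ does not depend on $N$.

Let $Z_i$ be the sum of the indicator functions of the ellipses $E_{q,p}$ with $q\in I_i$. Put $U_0=J$ and $U_i=U_{i-1}\cap\{Z_i=0\}$. Let $J'$ be a square that contains $J$ in its interior, and let $m=|E|\lambda(1-1/N)$. We shall prove
\begin{equation}
\label{eq:moments}
\int_{J'}Z_i(Z_i-1)\le C\lambda^2+o(1),\qquad\quad\int_{U_{i-1}}Z_i=m|U_{i-1}|+o(1).
\end{equation}
Since $0\le Z_i-1_{\{Z_i\ge1\}}\le Z_i(Z_i-1)$, these estimates give $|U_i|=(1-m)|U_{i-1}|+O(N^{-2})+o(1)$. Hence $|U_N|=(1-m)^N|J|+O(1/N)+o(1)$, and the lemma follows as $N\to\infty$.

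\paragraph{Step 1: overlaps within a block.}
Choose $\rho_0$ with $E\subset[-\rho_0,\rho_0]^2$ and put $r_q=\rho_0\sqrt{\eps/q}$. On the blocks, $r_q\to0$ and $qr_q\to\infty$ uniformly. Ellipses with the same $q$ are disjoint, and their parts in $J'$ lie in
\[
W_q=\{\alpha\in J':\dist(q\alpha_k,y_k+\Z)\le r_q,\ k=1,2\}.
\]
It therefore suffices to bound the sum of $|W_q\cap W_{q'}|$ over $q<q'$ in $I_i$.

Take a Schwartz function $\Phi\ge0$ with $\Phi\ge1$ on $[-1,1]$ and $\hat\Phi$ supported in $[-1,1]$. The indicator of $\dist(\zeta,\Z)\le r$ is at most
\[
\sum_{n\in\Z}\Phi\big((\zeta+n)/r\big)=r\sum_{l\in\Z}\hat\Phi(rl)e^{2\pi\jmath l\zeta}.
\]
Majorise each side of $J'$ by a dilate $\Phi(\cdot/C)$, and integrate over the two coordinates separately. This gives
\[
|W_q\cap W_{q'}|\le C(r_qr_{q'}n_{q,q'})^2,\qquad
n_{q,q'}=\#\{(l,l')\in\Z^2:|l|\le1/r_q,\ |lq-l'q'|\le1\}.
\]
The pairs with $n_{q,q'}=1$ contribute at most $C(\sum_{q\in I_i}\eps/q)^2\le C\lambda^2+o(1)$.

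Suppose $n_{q,q'}>1$. Any two of the vectors counted have determinant at most $2/(r_qq')<1$ in modulus. They are therefore all multiples of one primitive vector $(a,a')$, which we may choose such that
\[
|aq-a'q'|\le1,\qquad1\le a'\le a\le1/r_q\le q'.
\]
Hence $n_{q,q'}\le3/(ar_q)$ and $|W_q\cap W_{q'}|\le C\eps/(a^2q')$.

For given $(a,a')$, the number $aq-a'q'$ takes at most three values. For each value, $q'$ runs through a progression with difference $a$ and determines $q$. Thus $\sum1/q'\le3(1+\lambda/\eps)/a$. Summing over $a'\le a$ and $a>a_0$ gives a contribution of at most $C(\lambda+\eps)/a_0$.

It remains to treat $a\le a_0$, with $a_0$ fixed. Let $\alpha\in W_q\cap W_{q'}$, with corresponding points $(q,p)$ and $(q',p')$ of $\Gamma$. Put $(\zeta_0,\zeta)=a(q,p)-a'(q',p')$. Then
\[
|\zeta_0|\le1,\qquad|\zeta-\zeta_0\alpha|\le2a_0r_q .
\]
This vector is bounded and lies in $(a-a')y+\Z^3$, so it belongs to a finite set independent of $\eps$. It is non-zero: for $a\ne a'$ because $y\notin\mathbb Q^3$, and for $a=a'$ because $q\ne q'$. For small $\eps$ it follows that $\zeta_0\ne0$ and that $\alpha$ lies within $O(r_q)$ of one of finitely many points $\zeta/\zeta_0$.

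As $r_q\ge1/q$, the part of $W_q$ near these points has area $O(r_q^4)$. Each $q$ has at most $3a_0^2$ partners $q'$, and $\sum_{q\in I_i}r_q^4=o(1)$. Letting $a_0\to\infty$ proves the first estimate in \eqref{eq:moments}. In particular, $Z_i$ is bounded in $L^2(J')$.

\paragraph{Step 2: independence from earlier blocks.}
Write $U=U_{i-1}$, $Q=Q_{i-1}$ and $\ell=Q^{-3/2}/L$. Let $\phi$ be an even, smooth probability density supported in $[-1,1]^2$, and let $\phi_\ell=\ell^{-2}\phi(\cdot/\ell)$.

The set $U$ is $J$ minus $O(Q^3)$ ellipses of total perimeter $O(Q^{3/2})$. The $\ell$-neighbourhood of its boundary thus has area $O(\ell Q^{3/2}+\ell^2Q^3)=O(1/L)$. The Cauchy--Schwarz inequality gives
\[
\int_UZ_i-\int_UZ_i*\phi_\ell=\int(1_U-1_U*\phi_\ell)Z_i=O(L^{-1/2}).
\]
It now suffices to show that $Z_i*\phi_\ell\to m$ in $L^1(J)$.

The ellipses involved have total area $O(1)$ and diameter $O(\ell L^{-1/2})$. Replacing each by a point mass $|E_{q,p}|$ at its centre therefore changes $Z_i*\phi_\ell$ by $O(L^{-1/2})$ in $L^1(J)$. Next take a smooth $\psi\ge0$, supported in $[1,2]$, with $\int\psi(u)\,du/u=1$. Replacing $1_{I_i}(q)$ by $\int_{I_i}\psi(q/X)\,dX/X$ affects only two dyadic ranges of $q$, and costs $O(\eps)$. The resulting function of $\alpha$ is
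\[
\eps|E|\int_{I_i}\frac1{X^3\ell^2}\sum_{(q,p)\in\Gamma}f\Big(\frac qX,\frac{p-q\alpha}{X\ell}\Big)\frac{dX}X,
\qquad f(u,\zeta)=\psi(u)u^{-3}\phi(\zeta/u).
\]
Here $\int f=1$, and $X^3\ell^2\ge L$ and $X\ge L$ on $I_i$. By Lemma~\ref{lem:count} with $\rho=X\ell$, this function differs from $\eps|E|\int_{I_i}dX/X=m$ by $O(1/L)$ in $L^1(J)$. \qed

\end{document}
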